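\documentclass{llncs}

\usepackage{amssymb,amsmath}

\begin{document}
\title{\large \bf Borda manipulation under impartial culture: a short proof for the case of few voters and many candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dey and Narahari showed that the Borda rule is not asymptotically strategy-proof on candidates under the impartial culture (IC) assumption: when the number $n$ of voters is fixed and the number $m$ of candidates grows, almost every profile can be manipulated by a new voter with a suitable preference. We give a short proof of this theorem which needs no inclusion-exclusion, no moment computation, and no characterization of strategy-proof profiles. The proof works for every tie-breaking rule and for coalitions. If $m>5\max\{n,c\}$, it bounds the IC probability that a profile is collusion-proof against $c$ new voters by $2\exp(-m/(10n)^{n+1})$. We also consider the impartial scores culture (ISC) assumption, which they left open. For fixed $n$ and $c$, we show that the fraction of $c$-collusion-proof Borda scoring profiles does not tend to one. We do not show that it tends to zero.
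\end{abstract}

\section{Introduction}
A small group often has to choose from a long list of alternatives, as when a committee selects one of many applicants. If the choice is made by voting, a participant may gain by misreporting her preference. By the theorem of Gibbard and Satterthwaite \cite{gibbard,satterthwaite}, no unanimous and non-dictatorial rule on three or more candidates excludes this possibility. It is then natural to ask how frequently the possibility arises.

For a fixed set of candidates and a growing electorate, Slinko \cite{slinko} showed that rules such as plurality are rarely manipulable by one voter under the impartial culture (IC) assumption. Dey and Narahari \cite{dn,dnabstract} studied the opposite regime, in which the electorate is fixed and the number of candidates grows. They defined manipulability with respect to \emph{new} voters, as is done in the computational problem of manipulation \cite{btt}. Their main result \cite[Theorem~6]{dn} says that the Borda rule is not asymptotically strategy-proof on candidates under IC. Its proof reaches the stronger conclusion that, for every fixed number of voters, the fraction of manipulable profiles tends to one.

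That proof, the only earlier one we know of, looks for two candidates whom every voter ranks near the top. It deduces manipulability from a characterization of the strategy-proof scoring profiles. It then counts the profiles having two such candidates by an inclusion-exclusion formula for the elements lying in at least two sets. The count uses a binomial identity, a power series identity, and two successive limits \cite[Proposition~6 and Lemmas~4--7]{dn}.

We keep Dey and Narahari's idea of looking for two highly ranked candidates, but look for them in two separate intervals of positions. It is then enough to find \emph{one} candidate in a given interval, and this can be done by trying candidates one after another. The gap between the intervals also removes any need to discuss ties. The two devices we use are standard. Revealing a random object step by step is the principle of deferred decisions \cite{mr}. Cancelling a vote by its reverse is folklore, and our manipulating vote is a crude relative of the greedy votes in \cite{btt,zpr}.

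\subsection*{Contributions}
Let $n$ be the number of voters, $m$ the number of candidates, and $c$ the number of new voters.
\begin{itemize}
\item We prove the theorem of Dey and Narahari, including its stronger conclusion, from two lemmas of a few lines each (Theorem~\ref{thm:ic}). For fixed $n$, under IC and any tie-breaking rule, the probability of $c$-collusion-proofness is exponentially small in $m$, uniformly for $1\le c<m/5$.
\item Our proof avoids a difficulty in the earlier one. Proposition~6 and Lemma~7 of \cite{dn} fail as stated for some profiles with tied leaders; the appendix gives an example.
\item As a by-product, we show that for each fixed $c\ge1$ the Borda rule is not asymptotically $c$-collusion-proof on candidates under the impartial scores culture (ISC) assumption (Theorem~\ref{thm:isc}). This was left open in \cite{dn}.\footnote{The summary table of \cite{dn} has a negative entry for Borda under ISC with $c=1$, but the text describes the ISC case as open and gives no proof for it.}
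\end{itemize}
Table~\ref{tab:summary} lists the bounds. We do not revisit the other voting rules treated in \cite{dn}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|}\hline
Culture & Assumptions & Bound\\\hline
IC & $m>5\max\{n,c\}$ & $q_m\le 2\exp\left(-m/(10n)^{n+1}\right)$\\\hline
ISC & $n,c$ fixed & $\liminf_{m\to\infty} q_m\le 1-(en)^{-(c+2)}$\\\hline
\end{tabular}
\medskip
\caption{The probability $q_m$ that a Borda profile is $c$-collusion-proof}
\label{tab:summary}
\end{table}

\section{Preliminaries}
Let $\mathcal{C}$ be a set of $m$ candidates and $\mathcal{L(C)}$ the set of linear orders on it. A \emph{voting profile} is a tuple $P=(\succ_1,\dots,\succ_n)\in\mathcal{L(C)}^n$ of $n\ge1$ votes. The \emph{position} $p_i(x)\in\{0,\dots,m-1\}$ of a candidate $x$ is the number of candidates above $x$ in $\succ_i$. We call
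\[ d(x):=\sum_{i=1}^n p_i(x) \]
the \emph{deficit} of $x$. The Borda score of $x$ is $n(m-1)-d(x)$, so the \emph{Borda rule} $r$ elects a candidate of least deficit. A \emph{tie-breaking rule} chooses the winner from the set of all such candidates. It is arbitrary throughout, and the choice from this set may depend on the true preferences of the manipulators. In particular, ties may be broken for them or against them.

The \emph{scoring profile} of $P$ is its vector of Borda scores, indexed by $\mathcal{C}$. We identify it with the vector of deficits. Under IC, the $n$ votes are independent and uniform on $\mathcal{L(C)}$. Under ISC, all scoring profiles that arise from $n$ votes are equally likely.

\subsection{Asymptotic Collusion-proofness and Strategy-proofness}
The following notions are those of \cite{dn}. Let $c\ge1$ be an integer.

\begin{definition}[$c$-Collusion-proof Voting Profile]
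A profile $P$ is $c$-collusion-proof if, for all true preferences $Q\in\mathcal{L(C)}^c$ of $c$ new voters and all reports $Q'\in\mathcal{L(C)}^c$, each new voter likes $r(P,Q)$ at least as much as $r(P,Q')$.
\end{definition}
This property depends on $P$ only through its scoring profile, so it has a probability under both IC and ISC.

\begin{definition}[Asymptotic $c$-Collusion-proofness on Candidates]
A rule is asymptotically $c$-collusion-proof on candidates if, for every sufficiently large fixed $n$, the probability of a $c$-collusion-proof profile tends to $1$ as $m\to\infty$.
\end{definition}
In both definitions we say \emph{strategy-proof} when $c=1$. A profile that is not strategy-proof is \emph{manipulable}.

\section{Results}

\subsection{Borda Voting Rule under IC}
We begin with a sufficient condition for manipulation.

\begin{lemma}\label{lem:reverse}
If a profile has candidates $a,b$ with $d(a)+c<d(b)<m-1$, then it is not $c$-collusion-proof.
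\end{lemma}
\begin{proof}
Let all the new voters have true preference $b\succ a\succ\cdots$. If they vote truthfully, then $a$ ends with deficit $d(a)+c$ and $b$ with deficit $d(b)$, so $b$ loses.

Suppose that each of them instead reports the reverse of $\succ_1$ with $b$ moved to the top. Then $b$ again ends with deficit $d(b)<m-1$. Any other candidate $x$ has position $p_1(x)$ in $\succ_1$ and position at least $m-1-p_1(x)$ in each new vote, so it ends with deficit at least $m-1$. Hence $b$ wins, and every new voter is strictly better off. \qed
\end{proof}

The next lemma supplies the candidates.

\begin{lemma}\label{lem:interval}
Let $k\ge1$ be an integer and $I$ a set of $2k$ positions. Under IC, the probability that no candidate has all its $n$ positions in $I$ is at most $\left(1-(k/m)^n\right)^k$.
\end{lemma}
\begin{proof}
Fix $k$ candidates and reveal their positions, one candidate at a time. Given everything revealed so far, the next candidate takes a uniformly random free position in each vote, independently across votes. Each vote has at most $m$ free positions, and at least $k$ of them lie in $I$. So at each of the $k$ steps, the conditional probability that all $n$ positions fall in $I$ is at least $(k/m)^n$. \qed
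\end{proof}

\begin{theorem}\label{thm:ic}
Let $n,c\ge1$ and $m>5\max\{n,c\}$. For the Borda rule with any tie-breaking rule, under IC,
\[ \Pr\{P \text{ is $c$-collusion-proof}\}\le 2\exp\left(-\frac{m}{(10n)^{n+1}}\right). \]
For all fixed $n$ and $c$, this probability therefore tends to $0$ as $m\to\infty$. In particular, under IC the Borda rule is neither asymptotically strategy-proof nor asymptotically $c$-collusion-proof on candidates.
\end{theorem}
\begin{proof}
Let $k\ge1$ be the integer with $5nk<m\le5n(k+1)$, and note that $k\ge m/(10n)$. Consider the intervals of positions
\[ I:=\{0,\dots,2k-1\},\qquad J:=\{3k,\dots,5k-1\}. \]
Suppose some candidate $a$ has all its positions in $I$ and some candidate $b$ has all its positions in $J$. Then
\[ d(b)-d(a)\ge n(k+1)\ge \frac m5>c \qquad\text{and}\qquad d(b)<5nk\le m-1, \]
so the profile is not $c$-collusion-proof by Lemma~\ref{lem:reverse}. By Lemma~\ref{lem:interval}, the probability that there is no such $a$ or no such $b$ is at most
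\[ 2\left(1-(k/m)^n\right)^k\le 2\exp\left(-\frac{k^{n+1}}{m^n}\right)\le 2\exp\left(-\frac{m}{(10n)^{n+1}}\right), \]
as claimed. \qed
\end{proof}

The case $c=1$ gives the theorem of Dey and Narahari, with the fraction of manipulable profiles tending to one for every fixed $n$.

\subsection{Borda Voting Rule under ISC}
Lemma~\ref{lem:reverse} does not involve the distribution, so it can be used under ISC as well. We combine it with the familiar operation of stacking one profile on top of another (see, for example, \cite[Section~2]{kk}).

\begin{theorem}\label{thm:isc}
Fix $n,c\ge1$. Let $f_m$ be the fraction of Borda scoring profiles with $n$ voters and $m$ candidates that are not $c$-collusion-proof. For any tie-breaking rule,
\[ \limsup_{m\to\infty} f_m\ge (en)^{-(c+2)}. \]
Hence under ISC the Borda rule is not asymptotically $c$-collusion-proof on candidates.
\end{theorem}
\begin{proof}
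Let $s_m$ be the number of scoring profiles, and put $t_m:=s_m/m!$ and $h:=c+2$. Each deficit takes at most $nm$ values and $m!\ge(m/e)^m$, so
\begin{equation}\label{eq:growth}
0<t_m\le(en)^m.
\end{equation}

Let $m>nh$. Choose a sequence $a_1,\dots,a_h$ of distinct candidates and a scoring profile on the other $m-h$ candidates. Take $n$ votes realizing that scoring profile, and put $a_1\succ\dots\succ a_h$ on top of each. Then $d(a_j)=(j-1)n$, and every other deficit increases by $hn$. Since
\[ d(a_1)+c=c<(c+1)n=d(a_h)<m-1, \]
Lemma~\ref{lem:reverse} shows that the result is not $c$-collusion-proof.

The new deficits determine both choices. Indeed, $a_1,\dots,a_h$ are the candidates with deficit below $hn$, in increasing order of deficit, and subtracting $hn$ from the other deficits recovers the smaller scoring profile. Therefore
\[ f_m s_m\ge\frac{m!}{(m-h)!}\,s_{m-h},\qquad\text{that is,}\qquad f_m t_m\ge t_{m-h}. \]
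If the claimed bound were false, there would be $0<\theta<(en)^{-h}$ and $m_0>nh$ with $f_m\le\theta$ for all $m\ge m_0$. Then $t_{m_0+jh}\ge\theta^{-j}t_{m_0}$ for all $j\ge0$, which contradicts \eqref{eq:growth} for large $j$. \qed
\end{proof}

\section{Discussion and Future Work}
Under IC, with a fixed number of voters and many candidates, the Borda rule is manipulable for a simple reason. One reversed vote can elect any candidate of deficit below $m-1$, and with high probability some such candidate is too far behind to win when the new voters truthfully rank a stronger rival second. We have not tried to optimize the dependence of the bound on $n$.

Our conclusion under ISC is weaker than under IC. Theorem~\ref{thm:isc} rules out asymptotic collusion-proofness, which agrees, for the Borda rule on candidates, with the conjecture of \cite{dn} that the two cultures give the same answer. However, it bounds $f_m$ away from zero only for infinitely many $m$. We leave open whether $f_m\to1$ for all fixed $n$ and $c$.

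\appendix
\section{Appendix}
The following example is not used in the proofs above. It shows why Lemma~\ref{lem:reverse} asks for a gap between the two deficits.

\begin{proposition}
For every $m\ge3$ and every tie-breaking rule, the profile with the two votes
\[ a\succ b\succ x_1\succ\dots\succ x_{m-2},\qquad b\succ a\succ x_{m-2}\succ\dots\succ x_1 \]
is strategy-proof for the Borda rule.
\end{proposition}
\begin{proof}
We have $d(a)=d(b)=1$ and $d(x_i)=(i+1)+(m-i)=m+1$. After any one new vote, the deficits of $a$ and $b$ are distinct and at most $m$. So the winner is whichever of $a$ and $b$ the new vote ranks higher, and voting truthfully is optimal. \qed
\end{proof}

Here $a$ and $b$ occupy the top two positions of every vote. The profile thus satisfies the hypothesis of \cite[Lemma~7]{dn} with $l=2$, for arbitrarily large $m$, without being manipulable. It is also missing from the list of strategy-proof profiles in \cite[Proposition~6]{dn}. Theorem~\ref{thm:ic} shows that the conclusion drawn there from these two statements is nevertheless correct.

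\end{document}
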